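# Learning Multiple Models with Models to Spare

Claude

*Autonomous unpublished manuscript*

## Abstract

In multiple model learning one seeks $k$ models such that every data point is explained by one of them. We determine how well the best $k$ models can be matched, from $n$ samples, by a learner that may return $K\ge k$ models. For convex Lipschitz losses in Euclidean space of unrestricted dimension and $k\ge2$, the minimax excess loss is, up to a logarithmic factor,
$$n^{-(2^q-1)/(2^{q+1}-1)},\qquad q=\lfloor K/k\rfloor .$$
The exponent climbs through $1/3,\ 3/7,\ 7/15,\dots$, one step for every $k$ spare models. Consequently $(1+o(1))\,k\log_2\log n$ models are necessary and sufficient to recover the single model rate $n^{-1/2}$ up to logarithms.

The upper bound extends to every base problem that has an online learner with a polynomial rate. It is attained by a polynomial time procedure that refits any given solution, so that the population loss of the result nearly matches the training loss of the input. For an arbitrary batch learner, we show that polylogarithmically more models still recover its rate.

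## 1 Introduction

Data that no single model fits can often be fitted by several. Clustering, regression clustering and subspace clustering all follow this pattern. Vainsencher, Mannor and Xu [1] proposed to study them as one problem, Multiple Model Learning (MML), built on an unspecified single model *base problem*. Their aim was that guarantees proved once should carry over to any new type of model. They also asked that generalization bounds apply to whatever solution a heuristic finds, since optimal solutions are hard to compute.

Their bound meets the second requirement through uniform convergence. It is of order roughly $\sqrt{dk/n}$ for models with $d$ parameters, and so says nothing when $d\ge n$. Yet a single convex Lipschitz model can be learned at rate $n^{-1/2}$ in every dimension, even though uniform convergence fails [2, 3]. This leaves a basic question about the general problem: if one model can be learned at a given rate, what does it take to learn $k$ models at that rate?

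We show that it takes spare models, and we determine how many. The coarse features of a fitted model can be described by a few data points, so they generalize. Its fine features need many points, and they may ruin the fit on unseen data. If a coarse copy of the model is kept as well, a point that the fine copy fails can fall back on it. Each copy limits the damage that the next finer one can do.

Suppose the base problem has rate $n^{-1/p}$ with $p\ge2$, and put
$$\beta_q=\frac{p^q-1}{p^{q+1}-1},\qquad q=1,2,\dots \tag{1.1}$$
These exponents increase from $1/(p+1)$ to $1/p$. We prove the following.

1. **Generalization.** Given an online base learner, any $k$ models can be refitted into $qk$ models whose population loss exceeds the original training loss by $O((k\log n/n)^{\beta_q})$. The procedure uses $O(n^2)$ loss evaluations. It needs no convexity or covering numbers.

2. **Optimality.** For every $p\ge 2$, $k\ge2$ and $q\ge1$, no learner returning fewer than $(q+1)k$ models achieves a better exponent, even for convex Lipschitz losses. This gives the minimax exponent for every $K\ge k$.

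3. **Arbitrary base learners.** If the base learner has a guarantee only for i.i.d. data, then $O(k\log n\log\log n)$ models suffice for the rate $(k/n)^{1/p}$, up to logarithms.

### 1.1 Relation to previous work

Dimension free bounds of order $n^{-1/2}$, up to logarithms, are known for $k$-means [4], for coding schemes [5], and more generally when the base class has small Rademacher complexity [6]. These are uniform convergence results, and such problems need no spare models. Without uniform convergence, one can run the base learner on all labelings of a subsample and validate the results, as done for density estimation in [7] and for agnostic learning in [8]. One can also use sample compression at a single accuracy [9]. For our problem both routes give $n^{-1/(p+2)}$ up to logarithms. We know of no better published bound at this level of generality.

Extra centers are commonly used to make clustering computationally easier [10]. Their role here is statistical. Related effects occur in list classification [11, 12], and in online learning when several experts may be probed [13].

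Our proofs borrow several ideas. Turning a mistake bound into a compression scheme is classical [14], as is chaining. Compression was combined with an empirical Bernstein inequality in [15]. Carmon, Livni and Yehudayoff [16] used the small variance of a nonnegative remainder to beat uniform convergence for a single convex model. Our grid of accuracies resembles the grids used for batched bandits [17]. The lower bound builds a hierarchy out of Feldman's random penalty on a code [3]. Section 5 uses the standard greedy argument for coverage problems [18].

## 2 Formulation

The sample $X=(x_1,\dots,x_n)$, $n\ge4$, is drawn i.i.d. from a distribution $P$ on $\mathcal X$. We write $Pg$ and $P_ng$ for the population and sample means of $g$. Logarithms are natural unless marked, $C$ denotes absolute constants, and measurability is assumed throughout.

For a base loss $\ell:\mathcal X\times\mathcal M\to[0,1]$ and a finite model-set $M$, the joint loss is the minimum loss of [1, Eq. (2.1)]:
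$$f_M(x)=\min_{m\in M}\ell(x,m),\qquad L(X,M)=P_nf_M,\qquad L(P,M)=Pf_M .$$
The benchmark is $L_k^*(P)=\inf_{M\in\mathcal M^k}L(P,M)$.

**Definition 1.** The base problem has *order* $p\ge2$ with constant $A\ge1$ if for every $T\ge1$ there is a map $\mathcal A_T$ from sequences of points to models such that, for all $x_1,\dots,x_T\in\mathcal X$ and $m\in\mathcal M$,
$$\frac1T\sum_{i=1}^T\Big[\ell\big(x_i,\mathcal A_T(x_1,\dots,x_{i-1})\big)-\ell(x_i,m)\Big]\le (A/T)^{1/p}. \tag{2.1}$$

**Example 1.** Two families of such problems are the following.

- Let $\mathcal C_p$ be the class of problems in which $\mathcal M$ is a compact convex subset of the unit ball of $\ell_p^d$, for any $d$, and each $\ell(x,\cdot)$ is convex and 1-Lipschitz in that norm. Online gradient descent satisfies (2.1) on $\mathcal C_2$ with $A=1$ [19]. Mirror descent satisfies it on $\mathcal C_p$ with $A$ depending only on $p$ [20].
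- Nonconvex problems with a randomized online learner are covered by treating distributions over models as models. Drawing one model from each returned distribution can only lower the expected joint loss, since $\mathbb E\min\le\min\mathbb E$.

All our proofs use the same grid of accuracies. Given $h\in(0,1)$ and $q\ge1$, let
$$\omega=h^{\beta_q},\qquad t_0=1,\qquad t_r=(h/\omega)^{p^{-1}+\dots+p^{-r}}\quad(1\le r\le q).$$
Since $\beta_q/(1-\beta_q)=p^{-1}+\dots+p^{-q}$, we have
$$1=t_0>t_1>\dots>t_q=\omega,\qquad t_{r-1}\cdot h\,t_r^{-p}=\omega . \tag{2.2}$$
Here $h$ will be about $k/n$. Then $ht_r^{-p}$ is the fraction of the sample needed to describe $k$ models to accuracy $t_r$. The factor $t_{r-1}$ bounds the damage they can do when a copy of accuracy $t_{r-1}$ is present.

### 2.1 Two properties of compressed models

Given a model $m$ and $s\in(0,1]$, let $T=\lceil As^{-p}\rceil$ and start with an empty sequence $Y$. While some sample point has $\ell(x,\mathcal A_T(Y))>\ell(x,m)+s$, append the first such point to $Y$. We call the final model $\mathcal A_T(Y)$ the *$s$-compression* of $m$. The next two facts are standard, and Appendix A gives their proofs.

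**Lemma 1.** *The procedure stops with $|Y|<As^{-p}$. The $s$-compression $m'$ satisfies $\ell(x,m')\le\ell(x,m)+s$ at every sample point.*

This guarantee is one-sided. The compression may be far better than $m$ on some points, and we will make use of that.

**Lemma 2.** *Suppose a fixed rule maps each $N$-tuple of points, with $N\ge1$ and empty entries allowed, to a function $g:\mathcal X\to[-b,b]$. Let $\nu=(N\log n+\log(1/\delta))/n$. With probability at least $1-\delta$, every $g$ obtained from a tuple of sample points satisfies*
$$|Pg-P_ng|\le C\big(\sqrt{\nu P_ng^2}+b\nu\big).$$

### 2.2 A refitting algorithm

Let $s_j=2^{-j}$. For $M\in\mathcal M^k$, let $M^j$ consist of the $s_j$-compressions of its $k$ models. Define
$$c_0\equiv1,\qquad c_j=\max\{f_{M^j},\,c_{j-1}-s_j\},\qquad u_j=(c_j-c_{j-1}-s_j)_+,\qquad \kappa_j=P_nu_j . \tag{2.3}$$
Thus $c_j$ is an upper bound on the loss of $M^j$ that can fall only slowly with $j$. The number $\kappa_j$ measures how much it rises at step $j$.

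Algorithm 1 keeps the copies prescribed by the grid. If some rise is too large, it moves one copy to just before that rise. The absolute constant $C_1$ is fixed in Appendix B.

---

**Data:** $X$, any $M\in\mathcal M^k$, an integer $q\ge1$, and $\delta\in(0,1)$

**Result:** a set $M'$ of at most $qk$ models

1. Set $h=(Ak\log n+\log(1/\delta))/n$ and $\omega=h^{\beta_q}$. If $\omega>1/2$, return $M$.
2. Set $j_r=\lfloor\log_2(1/t_r)\rfloor$, $J=j_q$ and $S=\{j_0,\dots,j_q\}$. For $j_{r-1}<j\le j_r$, put $j^+=j_r$ and $\Lambda_j=2^{j^+-j}$.
3. Compute $M^j$ and $\kappa_j$ for $1\le j\le J$. Let $j_*$ maximize $\kappa_j/\Lambda_j$, and let $\mu$ be the maximum.
4. If $\mu>C_1q^2\omega$, remove $j_*^+$ from $S$ and insert $j_*-1$.
5. Return $M'=\bigcup_{j\in S\setminus\{0\}}M^j$.

**Algorithm 1:** Refitting with $q$ copies of each model

---

## 3 Generalization with spare models

In high dimension the training loss of a model-set need not predict its own population loss. It does control the population loss of the refitted set.

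**Theorem 1.** *Let the base problem have order $p$ with constant $A$. With probability at least $1-\delta$, simultaneously for all $M\in\mathcal M^k$, the output of Algorithm 1 satisfies*
$$L(P,M')\le L(X,M)+C\,(q^2+\log n)\left(\frac{Ak\log n+\log(1/\delta)}{n}\right)^{\beta_q}.$$
*The factor $C(q^2+\log n)$ may be replaced by a constant depending only on $p$ and $q$. The algorithm makes $O(n)$ calls to the base learner and $O(n^2)$ loss evaluations.*

The input $M$ may depend on the data in any way. For instance, it may be a local optimum of Lloyd's algorithm or the best of many restarts.

The proof, in Appendix B, has three steps. First, we write an upper bound on the loss of $M'$ as a sum of increments, one for each accuracy $s_j$. Second, we bound the range of each increment by the accuracy of the last copy kept before it, and its second moment in terms of $\kappa_j$. This suffices if every $\kappa_j$ is small. Third, a large $\kappa_j$ means that $M^{j-1}$ is much better than $M$ on part of the sample. Keeping that copy then gains more than the change of grid costs.

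**Outliers.** The theorem also holds with $\psi(f_M)$ in place of $f_M$ throughout, for any nondecreasing 1-Lipschitz $\psi:[0,\infty)\to[0,1]$. The nonnegative loss $\ell$ may then be unbounded. Indeed, the proof uses the base learner only through Lemma 1, whose conclusion survives composition with $\psi$.

An example is $\psi(s)=\min_{v\ge0}\{\lambda(1-v)^2+vs\}$ with $0<\lambda\le1$, which lets a point be ignored at price $\lambda$. For $\alpha=\lambda n$, the Regularized Weighting loss of [1] satisfies $L_\alpha(X,M)\ge P_n\psi(f_M)$, as one sees by minimizing over the weight of each point separately. Hence $L_\alpha(X,M)$ bounds the robust population loss $P\psi(f_{M'})$ up to the error in Theorem 1.

## 4 The minimax rate

Define the worst case excess loss over convex problems by
$$\mathcal E_p(n,k,K)=\sup_{\text{problems in }\mathcal C_p}\ \inf_{\hat M}\ \sup_P\ \big[\mathbb E\,L(P,\hat M)-L_k^*(P)\big].$$
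The infimum is over all learners, possibly randomized, that return at most $K$ models. Our main result is that every exponent in Theorem 1 is optimal.

**Theorem 2.** *Let $p\ge2$, $K\ge k\ge2$ and $n\ge\max\{k,4\}$. Put $q=\lfloor K/k\rfloor$ and $\theta=1-K/((q+1)k)>0$. Then*
$$\frac12\left(\frac{\theta}{12q}\right)^{9}\left(\frac kn\right)^{\beta_q}\ \le\ \mathcal E_p(n,k,K)\ \le\ C_{p,q}\left(\frac{k\log n}{n}\right)^{\beta_q}.$$

The exponent is therefore a step function of $K$. In the Euclidean case, $2k-1$ models give the same exponent as $k$, and one more model raises it from $1/3$ to $3/7$. When $K=qk$ we have $\theta=1/(q+1)$, so the two bounds also agree in their dependence on $k$.

**Corollary 1.** *Fix $p\ge2$ and $k\ge2$. If $K\ge k\lceil\log_p\log n\rceil$, then $\mathcal E_p(n,k,K)=O(n^{-1/p}\log^2n)$. Conversely, if $K=K(n)$ satisfies $\mathcal E_p(n,k,K)\le n^{-1/p}(\log n)^{O(1)}$, then $K\ge(1-o(1))\,k\log_p\log n$.*

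In the hard instance the data form $k$ groups, and each group has $q+1$ levels of equal value. To gain at a level, a model must correlate with some codeword of that level. Doing so destroys its gain at all coarser levels, unless the codeword is a secret one that the sample is too small to reveal. Each optimal model uses the secrets and collects $q+1$ levels. Each learned model collects essentially one. For fixed $q$ and $\theta$, the instance has dimension $O(n)$. Appendix C gives the details.

## 5 Arbitrary base learners

Some base problems can be learned from i.i.d. data but not online. For these, compression matches a model only on average, and Lemma 1 is unavailable. Logarithmically more models make up for this.

**Theorem 3.** *Let $p\ge2$ and $A\ge1$. Suppose a map $\mathcal A$ from samples to models satisfies, for every distribution $D$ and every $T\ge1$,*
$$\mathbb E_{Y\sim D^T}\,D\ell(\cdot,\mathcal A(Y))\le\inf_{m}D\ell(\cdot,m)+(A/T)^{1/p}.$$
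*Then for every $q\ge1$ there is a learner, using only $\mathcal A$ and loss evaluations, that returns at most $k\lceil2q\log n\rceil$ models and satisfies, for every $P$,*
$$\mathbb E\,L(P,\hat M)-L_k^*(P)\le Cq\left(\frac{Akq\log^2n}{n}\right)^{\beta_q}.$$

With $q=\lceil\log_p\log n\rceil$, the bound is $(Ak/n)^{1/p}$ up to logarithms. This is the rate of the base learner on a known cluster of $n/k$ points. The learner adds $k$ models at a time, and credits each candidate only with as much gain per point as the sample can certify. It searches over subsamples, so it does not run in polynomial time. The proof is in Appendix D.

## 6 Conclusion

We determined the minimax exponent of multiple model learning with convex Lipschitz losses for every number of returned models. It improves exactly when the learner can afford another full copy of the $k$ models, and about $\log_p\log n$ copies recover the single model rate. The copies can be computed efficiently from any fitted solution.

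Three questions remain open. The first is the logarithmic gap in Theorem 2. The second is whether $O(k\log\log n)$ models suffice for an arbitrary batch learner. The third is whether the same trade-off holds when the class balance constraints of [1] must also be met in the population.

## References

[1] D. Vainsencher, S. Mannor and H. Xu. Learning multiple models via regularized weighting. *NIPS*, 2013.

[2] S. Shalev-Shwartz, O. Shamir, N. Srebro and K. Sridharan. Learnability, stability and uniform convergence. *JMLR*, 2010.

[3] V. Feldman. Generalization of ERM in stochastic convex optimization: the dimension strikes back. *NIPS*, 2016.

[4] G. Biau, L. Devroye and G. Lugosi. On the performance of clustering in Hilbert spaces. *IEEE Trans. Inform. Theory*, 2008.

[5] A. Maurer and M. Pontil. K-dimensional coding schemes in Hilbert spaces. *IEEE Trans. Inform. Theory*, 2010.

[6] D. Foster and A. Rakhlin. $\ell_\infty$ vector contraction for Rademacher complexity. arXiv:1911.06468, 2019.

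[7] H. Ashtiani, S. Ben-David and A. Mehrabian. Sample-efficient learning of mixtures. *AAAI*, 2018.

[8] M. Hopkins, D. Kane, S. Lovett and G. Mahajan. Realizable learning is all you need. *TheoretiCS*, 2024.

[9] O. David, S. Moran and A. Yehudayoff. On statistical learning via the lens of compression. *NIPS*, 2016.

[10] A. Aggarwal, A. Deshpande and R. Kannan. Adaptive sampling for k-means clustering. *APPROX*, 2009.

[11] M. Charikar and C. Pabbaraju. A characterization of list learnability. *STOC*, 2023.

[12] C. Pabbaraju. The optimal sample complexity of multiclass and list learning. arXiv:2604.24749, 2026.

[13] A. Bhaskara, S. Gollapudi, S. Im, K. Kollias and K. Munagala. Online learning and bandits with queried hints. *ITCS*, 2023.

[14] S. Floyd and M. Warmuth. Sample compression, learnability, and the Vapnik–Chervonenkis dimension. *Machine Learning*, 1995.

[15] A. Maurer and M. Pontil. Empirical Bernstein bounds and sample variance penalization. *COLT*, 2009.

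[16] D. Carmon, R. Livni and A. Yehudayoff. The sample complexity of ERMs in stochastic convex optimization. arXiv:2311.05398, 2023.

[17] V. Perchet, P. Rigollet, S. Chassang and E. Snowberg. Batched bandit problems. *Annals of Statistics*, 2016.

[18] G. Nemhauser, L. Wolsey and M. Fisher. An analysis of approximations for maximizing submodular set functions I. *Mathematical Programming*, 1978.

[19] M. Zinkevich. Online convex programming and generalized infinitesimal gradient ascent. *ICML*, 2003.

[20] N. Srebro, K. Sridharan and A. Tewari. On the universality of online mirror descent. *NIPS*, 2011.

# Supplementary Material

## A Compression: proof of Lemma 1 and Lemma 2

*Proof of Lemma 1.* If $T$ points were appended, the left side of (2.1) for that sequence would exceed $s\ge(A/T)^{1/p}$. So at most $T-1<As^{-p}$ points are appended. The second claim is the stopping condition. □

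*Proof of Lemma 2.* We use [15, Theorem 4]. It states that for $n'\ge2$ i.i.d. variables in $[0,1]$ with unbiased sample variance $V$, with probability at least $1-\delta'$ the expectation exceeds the sample mean by at most
$$\sqrt{\frac{2V\log(2/\delta')}{n'}}+\frac{7\log(2/\delta')}{3(n'-1)} .$$

If $N>n/2$, then $\nu\ge1/2$ and the lemma is trivial. Otherwise, fix one of the $(n+1)^N$ tuples of indices. The $n'\ge n/2$ points outside the tuple are independent of the resulting $g$. Let $P'$ denote their sample mean.

Apply the inequality above to $(b\pm g)/(2b)$ with $\delta'=\delta(n+1)^{-N}/2$. The sample variance of $g$ is at most $2P'g^2$, so
$$|Pg-P'g|\le C\big(\sqrt{\nu P'g^2}+b\nu\big).$$
Moreover $P'g^2\le2P_ng^2$ and $|P'g-P_ng|\le2bN/n$. A union bound over the tuples completes the proof. □

## B Generalization: proof of Theorem 1

If $\omega>1/2$ the claim is trivial. We therefore assume $\omega\le1/2$, so that $J\ge1$. Write $h_j=hs_j^{-p}$.

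By (2.3), at every point of $\mathcal X$,
$$f_{M^j}\le c_j\le1,\qquad c_j\ge c_i-s_i\ \ (i\le j),\qquad |c_j-c_{j-1}|\le s_j+u_j . \tag{B.1}$$
At every sample point we also have
$$c_j\le f_M+s_j,\qquad\text{and}\qquad c_{j-1}\le f_M-u_j\ \text{ whenever }u_j>0 . \tag{B.2}$$
The first inequality follows by induction from Lemma 1 and $s_{j-1}-s_j=s_j$. The second follows from the first, because $u_j>0$ implies $c_{j-1}=c_j-s_j-u_j$.

### B.1 A chained bound for any choice of copies

Let $S\subseteq\{0,\dots,J\}$ contain $0$, and put $F_S=\min_{i\in S}c_i$. For $j\ge1$, let $b_j(S)=s_i$, where $i$ is the largest element of $S$ below $j$.

**Lemma 3.** *There is an absolute constant $C_0\ge1$ such that, with probability at least $1-\delta$, for all $M$ and all such $S$,*
$$PF_S\le P_nF_S+R+C_0\sum_{j=1}^{\max S}\Big(\sqrt{b_j(S)h_j\kappa_j}+b_j(S)h_j\Big),\qquad R:=C_0\sum_{j=1}^Js_j\sqrt{h_j}.$$

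*Proof.* Abbreviate $b_j=b_j(S)$, and define
$$B_j=\min_{i\in S,\ i<j}c_i,\qquad g_j=\min\{B_j,c_j\}-\min\{B_j,c_{j-1}\}.$$
Whether or not $j\in S$, we have $\min\{B_{j+1},c_j\}=\min\{B_j,c_j\}$. The increments therefore telescope:
$$F_S=1+\sum_{j=1}^{\max S}g_j .$$

By (B.1), both $c_j$ and $c_{j-1}$ are at least $B_j-b_j$. Both minima in $g_j$ thus lie in $[B_j-b_j,B_j]$, which gives $|g_j|\le b_j$. Also $|g_j|\le|c_j-c_{j-1}|\le s_j+u_j$. Hence
$$g_j^2\le|g_j|s_j+b_ju_j\le\tfrac12g_j^2+\tfrac12s_j^2+b_ju_j,$$
and so $P_ng_j^2\le s_j^2+2b_j\kappa_j$.

Fix $j$ and one of the $2^{j-1}$ possible sets $S\cap\{1,\dots,j-1\}$. This fixes $b_j$. The function $g_j$ then depends on $M$ only through the sequences that define $M^1,\dots,M^j$. By Lemma 1, these fit in fixed positions of a tuple of length
$$N_j=\sum_{i=1}^jk\lfloor As_i^{-p}\rfloor\le2Aks_j^{-p}.$$
Apply Lemma 2 with confidence parameter $4^{-j}\delta$. Since $j\log4\le s_j^{-p}$, its parameter $\nu$ is at most $3h_j$. Thus
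$$Pg_j-P_ng_j\le C_0\big(s_j\sqrt{h_j}+\sqrt{b_jh_j\kappa_j}+b_jh_j\big).$$
The total failure probability is at most $\sum_j2^{j-1}4^{-j}\delta\le\delta$. Summing over $j$ proves the lemma. □

### B.2 The choice made by Algorithm 1

We work on the event of Lemma 3 and set $C_1=400C_0^2$. By (B.1), the output for the index set $S$ satisfies $L(P,M')\le PF_S$.

**The unmodified grid.** Let $S_0=\{j_0,\dots,j_q\}$, and note that $t_r\le s_{j_r}<2t_r$. For $j_{r-1}<j\le j_r$ we have $b_j(S_0)<2t_{r-1}$ and $s_j\ge\Lambda_jt_r$. By (2.2),
$$b_j(S_0)h_j\le2\omega\Lambda_j^{-p}\le2\omega\Lambda_j^{-2}.$$
Within each of these at most $q$ blocks of indices, the $\Lambda_j$ are distinct powers of two. Using $\kappa_j\le\mu\Lambda_j$ and summing geometric series, we obtain
$$s_J+C_0\sum_{j=1}^J\Big(\sqrt{b_j(S_0)h_j\kappa_j}+b_j(S_0)h_j\Big)\le\Delta:=2\omega+C_0q\big(5\sqrt{\omega\mu}+3\omega\big). \tag{B.3}$$

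Suppose $\mu\le C_1q^2\omega$, so that the algorithm uses $S_0$. By (B.2), $P_nF_{S_0}\le L(X,M)+s_J$. Lemma 3 gives
$$L(P,M')\le L(X,M)+R+\Delta\le L(X,M)+R+105\,C_0^2q^2\omega .$$

**The modified grid.** Suppose $\mu>C_1q^2\omega$. The algorithm then uses $S_1=(S_0\setminus\{j_*^+\})\cup\{j_*-1\}$. Since $u_1\equiv0$, we have $j_*\ge2$, so the output is nonempty.

Write $\Lambda=\Lambda_{j_*}$, so that $s_{j_*-1}=2\Lambda s_{j_*^+}$. Only one index has moved. Therefore
$$b_j(S_1)\le2\Lambda\,b_j(S_0)\ \text{ for all }j,\qquad s_{\max S_1}\le2\Lambda s_J .$$
At every sample point,
$$F_{S_1}\le f_M+s_{\max S_1}-u_{j_*}.$$
To see this, apply (B.2) to $c_{j_*-1}$ where $u_{j_*}>0$, and to $c_{\max S_1}$ elsewhere. Now Lemma 3, (B.3) and $\kappa_{j_*}=\Lambda\mu$ give
$$L(P,M')\le L(X,M)+R+\Lambda(2\Delta-\mu).$$
The assumption on $\mu$ implies $\Delta\le\mu/80+\mu/4<\mu/2$. Hence $L(P,M')\le L(X,M)+R$.

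**The remainder.** For $j\le J$ we have $s_j\ge\omega$. Since $p\ge2$,
$$s_j\sqrt{h_j}\le\sqrt{h\omega^{2-p}}=\omega\,h^{(1-p\beta_q)/2}.$$
Also $J\le\log_2(1/h)\le\log_2n$ and $p\beta_q<1$. So
$$R\le C_0\,\omega\,h^{(1-p\beta_q)/2}\log_2(1/h).$$
This is at most $C\omega\log n$, and also at most $C_{p,q}\,\omega$. Both forms of the bound follow.

**Cost.** The number of calls to the base learner is at most
$$\sum_{j\le J}k\lceil As_j^{-p}\rceil\le4Ak\omega^{-p}\le4Ak/h\le4n .$$
Each call is followed by one pass over the sample. □

## C Minimax rate: proof of Theorem 2 and Corollary 1

For the upper bound, run Algorithm 1 with $\delta=1/n$ on a minimizer $M$ of $L(X,\cdot)$ over $\mathcal M^k$. Then $\mathbb E\,L(X,M)\le L_k^*(P)$, and the failure event contributes at most $1/n$. Theorem 1 and Example 1 give the claim.

For the lower bound, put
$$\eta=\frac{\theta}{12q}\le\frac1{24},\qquad h=\frac{\eta^{12}k}{n},$$
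and take $\omega$ and $t_r$ from (2.2).

### C.1 The instance

**Codes.** Let $d_r=\lceil t_r^{-p}\rceil$, so $d_0=1$. On $\mathbb R^{d_r}$ we use the normalized inner product $\langle y,z\rangle=d_r^{-1}\sum_iy_iz_i$.

Let $Z_0=\{1\}$. For $r\ge1$, let $Z_r$ be a maximal subset of $\{\pm1\}^{d_r}$ whose distinct elements have inner product at most $\eta^2$. By Hoeffding's inequality, each codeword excludes at most a fraction $e^{-\eta^4d_r/2}$ of the cube. Using also $\beta_q<1/2$ and $n\ge k$, we have for $r\ge1$
$$|Z_r|\ge e^{\eta^4d_r/2},\qquad d_r\ge t_1^{-p}=\omega/h\ge h^{-1/2}\ge\eta^{-6}. \tag{C.1}$$

**Models.** A model is an array $y=(y_{a,r})$, indexed by a *group* $a\in\{1,\dots,k\}$ and a *level* $r\in\{0,\dots,q\}$, with $y_{a,r}\in\mathbb R^{d_r}$. A *vertex* of group $a$ has $y_{a,r}\in Z_r$ for all $r$ and is zero in the other groups. Let $\mathcal M$ be the convex hull of all vertices.

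For $y\in\mathcal M$, the numbers $y_{a,0}$ are nonnegative and sum to one, and $y_{a,r}\in y_{a,0}\operatorname{conv}Z_r$. The norm
$$\|y\|^p=\frac1{q+1}\sum_{a,r}\frac1{d_r}\sum_i|y_{a,r,i}|^p$$
is an $\ell_p$ norm after rescaling coordinates. Every vertex has norm one.

**Losses.** A data point is either blank or a tuple $x=(a,r,i,\sigma,U_{r+1},\dots,U_q)$, where $1\le i\le d_r$, $\sigma=\pm1$ and $U_{r'}\subseteq Z_{r'}$. The *gain* $G$ is zero at the blank point. Otherwise
$$G(x,y)=t_r\Big[\sigma y_{a,r,i}-\max_{r'>r,\ z\in U_{r'}}\big(\eta^{-2}\langle z,y_{a,r'}\rangle-y_{a,0}\big)_+\Big],$$
where an empty maximum is zero. The loss is
$$\ell=\tfrac12-\gamma G,\qquad \gamma=\frac{\eta^2}{4q}.$$

The gain is concave in $y$. On $\mathcal M$ it satisfies $G\le t_r$ and $|G|\le2\eta^{-2}$, so $\ell\in[0,1]$.

The normalized $p$-norm of each block $y_{a,r}$ is at most $2q\|y\|$, and $t_rd_r^{1/p}\le2$. So $G$ has Lipschitz constant at most $2q(2+\eta^{-2}+1)\le1/\gamma$. The problem thus belongs to $\mathcal C_p$.

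**Distributions.** Draw secret codewords $z^*_{a,r}\in Z_r$ independently and uniformly. Given these, a point from $P$ is generated as follows.

- It has group $a$ and level $r$ with probability $\omega/((q+1)kt_r)$. These probabilities sum to at most one because $t_r\ge\omega$. With the remaining probability it is blank.
- The entries $i$ and $\sigma$ are uniform and independent.
- Each $U_{r'}$ omits $z^*_{a,r'}$, and contains every other word of $Z_{r'}$ independently with probability $1-\eta$.

Let $M^*$ consist of the $k$ vertices built from the secrets. At a point of group $a$, the vertex of that group pays no penalty and gains $t_r\sigma z^*_{a,r,i}$. The other vertices gain zero, and at least one exists because $k\ge2$. The best gain therefore has conditional mean $t_r/2$. Summing over groups and levels,
$$P\max_{y\in M^*}G(\cdot,y)=\omega/2 . \tag{C.2}$$

### C.2 The sample hides the secrets

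For $r\ge1$, let $V_{a,r}$ be the set of words in $Z_r$ that appear in no set $U_r$ of a sample point of group $a$. All these words give the sample the same likelihood, and the other words give it likelihood zero. So given $X$, the secret $z^*_{a,r}$ is uniform on $V_{a,r}$.

Call group $a$ *hidden* if $|V_{a,r}|\ge1/\eta$ for all $r\ge1$. This event depends only on $X$.

**Lemma 4.** *Each group is hidden with probability at least $1-2q\eta$.*

*Proof.* Fix $a$ and $r\ge1$. Let $N$ count the sample points of group $a$ with level below $r$. By (2.2),
$$\mathbb EN\le\frac{n\omega}{kt_{r-1}}=\frac{nh}{k}\,t_r^{-p}\le\eta^{12}d_r .$$
By Markov's inequality, $N\le\eta^{11}d_r$ except with probability $\eta$. For such $N$, (C.1) gives $N+2\le3\eta^6d_r$. Hence
$$(N+2)\log(1/\eta)\le3\eta^5d_r\le\eta^4d_r/2\le\log|Z_r| .$$

Given $N$, the count $|V_{a,r}|-1$ is binomial with parameters $|Z_r|-1$ and $\eta^N$. Therefore
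$$\mathbb E\big[\,|V_{a,r}|^{-1}\mid N\big]\le\big(|Z_r|\eta^N\big)^{-1}\le\eta^2 .$$
By Markov's inequality again, $|V_{a,r}|<1/\eta$ has conditional probability at most $\eta$. A union bound over $r$ finishes the proof. □

### C.3 Each learned model collects one level

**Lemma 5.** *Condition on $X$ and on the learner's randomness. For every $y\in\mathcal M$ and every hidden group $a$,*
$$\mathbb E\,P\big[G(\cdot,y)_+\mathbf 1_{\text{group }a}\big]\le y_{a,0}\,\frac{\omega\,(1+2q\eta)}{2(q+1)k},$$
*where the expectation is over the secrets.*

*Proof.* On group $a$, the gain is positively homogeneous in $(y_{a,r})_r$. We may therefore assume $y_{a,0}=1$. Put
$$\phi_r=2t_r^{-1}P[G(\cdot,y)_+\mid a,r].$$
The left side of the lemma equals $\frac{\omega}{2(q+1)k}\sum_r\mathbb E\phi_r$. Dropping the penalty from $G$ gives
$$\phi_r\le d_r^{-1}\sum_i|y_{a,r,i}|\le\langle y_{a,r},y_{a,r}\rangle^{1/2}\le1 .$$

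Let $r_*$ be the largest level with $\langle y_{a,r},y_{a,r}\rangle\ge2\eta^2$. It exists because level $0$ qualifies. Then $\phi_{r_*}\le1$, and $\phi_r\le2\eta$ for $r>r_*$.

Now let $r<r_*$. Since $y_{a,r_*}\in\operatorname{conv}Z_{r_*}$, some codeword $\hat z$, determined by $y$, satisfies
$$\langle\hat z,y_{a,r_*}\rangle\ge\langle y_{a,r_*},y_{a,r_*}\rangle\ge2\eta^2 .$$
At a point of level $r$ with $\hat z\in U_{r_*}$, the penalty is at least $1$, so $G\le0$. If $\hat z\ne z^*_{a,r_*}$, this event has probability $1-\eta$ independently of $(i,\sigma)$, and so $\phi_r\le\eta$. Because the group is hidden, $\hat z=z^*_{a,r_*}$ has probability at most $\eta$. Thus $\mathbb E\phi_r\le2\eta$.

Altogether $\sum_r\mathbb E\phi_r\le1+2q\eta$. □

*Proof of the lower bound in Theorem 2.* Let $\hat M$ have at most $K$ models. A group that is not hidden contributes at most $\omega/k$ to $P\max_{y\in\hat M}G$, since $G\le t_r$. On hidden groups we use $\max_yG\le\sum_yG_+$, Lemma 5 and $\sum_ay_{a,0}=1$. Together with Lemma 4, this gives
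$$\mathbb E\,P\max_{y\in\hat M}G(\cdot,y)\le2q\eta\,\omega+\frac\omega2(1-\theta)(1+2q\eta)\le\frac\omega2(1-\theta+6q\eta)=\frac\omega2\Big(1-\frac\theta2\Big).$$
Comparing with (C.2), the excess loss averaged over the secrets is at least
$$\frac{\gamma\theta\omega}4=\frac34\eta^3\omega\ge\frac34\eta^9\Big(\frac kn\Big)^{\beta_q}.$$
Some choice of secrets attains at least this average. □

*Proof of Corollary 1.* From (1.1) and $p\ge2$,
$$\tfrac12p^{-q-1}\le\frac1p-\beta_q\le p^{-q-1}.$$
For $q=\lceil\log_p\log n\rceil$ and $h\ge1/n$, this gives $h^{\beta_q}\le e\,h^{1/p}$. The first claim follows from Theorem 1 applied to an empirical minimizer.

For the converse, let $q=\lceil K/k\rceil$. We may assume $q\le\log_p\log n$. Since $\mathcal E_p$ is nonincreasing in $K$, Theorem 2 with $qk$ models gives
$$\mathcal E_p(n,k,K)\ge C^{-1}q^{-18}n^{-\beta_q}.$$
The hypothesis then forces $p^{-q-1}\log n=O(\log\log n)$. Hence $q\ge\log_p\log n-O(\log\log\log n)$, and $K>(q-1)k$ gives the claim. □

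## D Batch learners: proof of Theorem 3

We may assume that $Akq\log^2n/n$ is below a small absolute constant, since otherwise the bound is trivial. Split the sample into $\tau=\lceil2q\log n\rceil$ parts of size $n'=\lfloor n/\tau\rfloor\ge4$. Use the grid (2.2) with $h=Ak\log n/n'<1$, and let $T_r=\lceil At_r^{-p}\rceil$.

**The learner.** It runs one round on each part. Let $F$ be the minimum loss of the models chosen in earlier rounds, with $F\equiv1$ initially. Let $P'$ be the sample mean over the current part.

For $1\le r\le q$, a *candidate of level $r$* is a model-set $M'$ obtained by applying $\mathcal A$ to $k$ sequences of $T_r$ points from the current part. Its *clipped gain* is
$$g=\min\{t_{r-1},\,(F-f_{M'})_+\}.$$
The learner adds the candidate, of any level, with the largest $P'g$.

**Some candidate has a large clipped gain.** Define
$$\Gamma(t)=\sup_{M\in\mathcal M^k}P'(F-f_M-t)_+ .$$
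Fix $r$ and $M$. Let $W$ be the set of current points with $F-f_M>t_r$, and divide $W$ into $k$ clusters according to the best model in $M$.

Apply the guarantee of $\mathcal A$ to the uniform distribution on each nonempty cluster. Some sequence of $T_r$ points from the cluster yields a model whose average loss there exceeds that of the cluster's own model by at most $t_r$. For empty clusters use any sequence. The resulting candidate satisfies
$$P'(F-f_{M'})_+\ge P'\big[\mathbf 1_W(F-f_M-t_r)\big]=P'(F-f_M-t_r)_+ .$$
There are finitely many candidates, so one of level $r$ has $P'(F-f_{M'})_+\ge\Gamma(t_r)$. Its clipped gain equals $(F-f_{M'})_+-(F-f_{M'}-t_{r-1})_+$, and hence
$$P'g\ge\Gamma(t_r)-\Gamma(t_{r-1}).$$
These $q$ differences sum to $\Gamma(\omega)$, because $\Gamma(1)=0$. The chosen candidate therefore has $P'g\ge\Gamma(\omega)/q$.

**Clipped gains generalize.** Condition on the earlier rounds, which fixes $F$. For each level apply Lemma 2 to the current part, with $N=kT_r$, $b=t_{r-1}$ and $\delta=n^{-2}$. Then $\nu\le4ht_r^{-p}$, so $b\nu\le4\omega$ by (2.2). Also $P'g^2\le bP'g$. Except with probability $q/n^2\le\omega$, every candidate satisfies
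$$Pg\ge P'g-C\big(\sqrt{\omega P'g}+\omega\big)\ge\tfrac12P'g-C'\omega .$$
On the exceptional event we still have $Pg\ge0\ge\frac12P'g-1$.

**Iteration.** The new minimum loss is at most $F-g$. The current part is independent of $F$, so $\mathbb E[\Gamma(\omega)\mid F]\ge PF-L_k^*(P)-\omega$. The expected excess loss $e_i$ after $i$ rounds thus obeys
$$e_{i+1}\le\Big(1-\frac1{2q}\Big)e_i+C\omega,\qquad e_0\le1 .$$
It follows that $e_\tau\le1/n+2Cq\omega$. Since $1/n\le\omega=h^{\beta_q}$ and $h\le CAkq\log^2n/n$, the theorem follows. □
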